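\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{From $*$-convergence to local laws for Hankel, Toeplitz and circulant-type random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider self-adjoint polynomials in independent Toeplitz, Hankel and circulant-type random matrices and the diagonal matrices $\diag(e^{\iota\theta j/n})$. Their inputs are real and iid with mean $0$ and variance $1$. If the polynomial is homogeneous of positive degree in some subfamily of the random matrices, then its $*$-limit has a locally H\"older continuous spectral density away from the origin. Almost surely, this density describes the number of eigenvalues in all intervals of length at least $n^{-1+\varepsilon}$ in any compact set that avoids the origin. For the Hankel matrix we also show that the density is strictly positive away from the origin.

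For Gaussian inputs we treat every self-adjoint polynomial at every energy. The counting error is of square-root order, up to a factor $n^{\varepsilon}$ and a shift of the endpoints by $n^{-1+\varepsilon}$. The proofs use an explicit form of the joint $*$-limit, which also identifies the dependence between the summands in the Bose--Vishwakarma representations of the Toeplitz and Hankel limits.
\end{abstract}

\section{Introduction}
A non-commutative $*$-probability space (NCP) is a unital $*$-algebra $\mathcal A$ with a state $\varphi$. A family of $n\times n$ random matrices converges in $*$-distribution to variables in $\mathcal A$ if $n^{-1}\E\Tr$ of each $*$-polynomial in the matrices tends to $\varphi$ of the same polynomial in the variables.

For a Hermitian matrix, let $\N_n(I)$ be the number of eigenvalues in $I$. The measure $n^{-1}\N_n$ is the empirical spectral distribution (ESD), and its weak limit is the limiting spectral distribution (LSD). Both notions of convergence describe $\N_n(I)$ only for fixed intervals. A \emph{local law} describes it for intervals whose length $|I|$ shrinks with $n$, ideally almost to the eigenvalue spacing $1/n$. See \cite{ESY} for Wigner matrices and \cite{EKN} for polynomials in them.

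Bryc, Dembo and Jiang \cite{BDJ} proved that symmetric Toeplitz and Hankel matrices with iid inputs of unit variance have universal LSDs $\gamma_T$ and $\gamma_H$; see also \cite{HM} for the Toeplitz case. Sen and Vir\'ag \cite{SV11} showed that $\gamma_T$ has a bounded density. Joint $*$-convergence was studied in \cite{BHS,BBGH,ABM}. Bose and Vishwakarma \cite{BV} proved the joint $*$-convergence of circulant-type matrices with
\[
D_n(\theta)=\diag(e^{\iota\theta j/n})_{0\le j<n},\qquad \theta\in[-\pi,\pi].
\]
They deduced that the symmetric Toeplitz limit is a sum of two Gaussian variables and that the Hankel limit is a sum of two symmetrized Rayleigh variables, and they recovered the two LSDs. They left open the relation between the summands. The convergence results in these papers concern fixed intervals. Local statistics are studied numerically and heuristically in \cite{BG}, but we know of no earlier local law for the Hankel matrix or for polynomials in several of these matrices.

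In Section \ref{s2}, we realize the joint $*$-limit by random operators on $\ell^2(\Z)\otimes\mathbb C^2$. This identifies the relation between the summands. For the symmetric Toeplitz matrix, our model is a variant of the one in \cite{SV11,SV13}.

In Section \ref{s3}, we count eigenvalues of finite blocks of these operators. We assume either that the polynomial $P$ is homogeneous in some of the random matrices, in which case we exclude the origin, or that it has an independent symmetric Toeplitz summand. The spectral distribution $\mu_P$ of its $*$-limit then has a density that is locally H\"older continuous of every order below one.

In Section \ref{s4}, we prove the main result, Theorem \ref{main}. For these polynomials, and iid inputs with mean $0$ and variance $1$, almost surely
\[
\N_n(I)=n\mu_P(I)+o(n|I|)\qquad\text{whenever } |I|\ge n^{-1+\varepsilon},
\]
uniformly on compact sets of the permitted energies. Discrete inputs are allowed, and no higher moment is needed. Theorem \ref{hankel} adds that the density of $\gamma_H$ is positive off the origin. Theorem \ref{gauss} covers all self-adjoint polynomials and all energies, for Gaussian inputs only. Two lemmas are proved in the Appendix.

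The proofs borrow three ideas. The Fourier transform of a Toeplitz matrix has off-diagonal blocks of small numerical rank, a fact used in fast linear solvers \cite{MRT,BKW}. Trading a change of energy for a change of the random variables goes back to Wegner \cite{W}. The use of finite differences and Diophantine conditions to obtain local limit theorems for random trigonometric sums follows Cook and Nguyen \cite{CN}.

\section{$*$-limits of circulant-type matrices}\label{s2}
Call $((t_{j-i}))_{0\le i,j<n}$ a \emph{basic matrix} if it is of one of four kinds: Toeplitz (no constraint), symmetric Toeplitz ($t_{-s}=t_s$), circulant ($t_{s-n}=t_s$) or skew-circulant ($t_{s-n}=-t_s$). Its inputs are $\{t_s\}_{|s|<n}$ in the first case and $t_0,\dots,t_{n-1}$ otherwise. We fix finitely many basic matrices.

\medskip
\noindent\textbf{Assumption I.} The inputs of each basic matrix are, in some non-random order, the initial terms of its own sequence of iid real random variables with mean $0$ and variance $1$. These sequences are independent.
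\medskip

Let $J_n=((\delta_{i,n-1-j}))$. Multiplying a Toeplitz, circulant or skew-circulant matrix by $J_n$ gives a Hankel, reverse circulant or left skew-circulant matrix. Fix a self-adjoint non-commutative $*$-polynomial $P$ of degree $\ell$, in which the letters for $J_n$ and for symmetric Toeplitz matrices are self-adjoint. Let $P_n$ be its value at the basic matrices scaled by $n^{-1/2}$, at $J_n$, and at finitely many $D_n(\theta)$. From now on $\N_n$ counts the eigenvalues of $P_n$. For example, if $T$ is a Toeplitz letter, then $P=(TJ+JT^*)/2$ gives the scaled Hankel matrix $n^{-1/2}H_n$.

Constants $C,c>0$ may depend on $P$, on a fixed compact set of energies and on fixed exponents. Vector norms are Euclidean, and $\|\cdot\|_{L^k}$ is the norm of a random variable.

\subsection{Fourier coordinates and the block model}
For $k\in\R$, put $u_k=n^{-1/2}(e^{\iota\pi k(i-(n-1)/2)/n})_{0\le i<n}$. For a circulant set $t_n=t_0$, and for a skew-circulant set $t_n=-t_0$. In the two Toeplitz cases let $t_n$ be the next term of the input sequence, multiplied by $\sqrt2$ in the symmetric case. Fourier inversion on $\Z/2n\Z$ gives
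\begin{equation}\label{fourier}
n^{-1/2}((t_{j-i}))=\sum_{-n<k\le n}\lambda_ku_ku_k^*,\qquad
\lambda_k=\frac1{2\sqrt n}\sum_{-n<s\le n}t_se^{\iota\pi ks/n}.
\end{equation}
Let $p=\lfloor(n-1)/2\rfloor$, and put $X_j=\lambda_{2j}$ and $Y_j=\lambda_{2j-1}$ for $1\le j\le p$. Then $Y_j=0$ for a circulant, $X_j=0$ for a skew-circulant, and both are real for a symmetric Toeplitz matrix.

Take the real and imaginary parts of $X_j,Y_j$ that do not vanish identically. Multiply them by $2$ for a non-symmetric Toeplitz matrix and by $\sqrt2$ otherwise. Collect them, over all the basic matrices, into $\omega_j\in\R^q$. Each coordinate of $\omega_j$ has the form
\begin{equation}\label{coord}
n^{-1/2}\sum_s b_sx_s\operatorname{Re}(c'e^{\iota\pi ks/n}),\qquad k\in\{2j-1,2j\},\quad |c'|\le2,
\end{equation}
where $s$ runs over at most $2n$ consecutive integers, $x_s=t_s$ and $b_s=1$. The only exceptions are $s=0,n$ in the symmetric case, where $x_s=t_s/\sqrt2$ and $b_s=1/\sqrt2$. By orthogonality of characters,
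\begin{equation}\label{orth}
\omega=\Lambda x,\qquad \Lambda\Lambda^T=I,
\end{equation}
and $x$ has $qp+O(1)$ independent coordinates. For Gaussian inputs, $x$ is standard Gaussian except that the coordinates $t_0/\sqrt2$ have variance $1/2$. In that case the law of $\omega$ is at most a constant times the standard Gaussian law.

Let $\sinc t=\sin(\pi t)/(\pi t)$ and $U(a)=((\sinc(j-l+a)))_{j,l\in\Z}$. This convolution operator has symbol $e^{-\iota a\xi}$, $|\xi|<\pi$, so it is orthogonal. For an interval $B\subset\Z$, let $U_B(a)$ be its compression to $B$, and put $U_B=U_B(1/2)$. Given $(\omega_j)_{j\in B}$, each basic matrix determines diagonal matrices $X,Y$ on $\ell^2(B)$. On $\ell^2(B)\otimes\mathbb C^2$, make the substitutions
\begin{equation}\label{model}
\begin{gathered}
\text{scaled basic matrix}\ \mapsto\ \diag\big(X+U_BYU_B^T,\ \bar X+U_B\bar YU_B^T\big),\\
D_n(\theta)\mapsto e^{\iota\theta/2}\diag\big(U_B(-\tfrac{\theta}{2\pi}),U_B(\tfrac{\theta}{2\pi})\big),\qquad
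J_n\mapsto J=\begin{pmatrix}0&I\\I&0\end{pmatrix}.
\end{gathered}
\end{equation}
Let $A_B(\omega)$ be the resulting value of $P$. It is Hermitian. Write $\nu_B(\omega,I)$ for its number of eigenvalues in $I$, and $\nu_B(\omega,E)=\nu_B(\omega,(-\infty,E])$.

Say that two matrices \emph{agree up to rank $k$ and norm $\eta$} if their difference is a matrix of rank at most $k$ plus a matrix of norm at most $\eta$. For Hermitian matrices, the min-max principle then bounds the counting function of either one at $E$ by that of the other at $E+\eta$, plus $k$. The next lemma is proved in the Appendix.

\begin{lemma}\label{rank}
(i) Let $B$ be the disjoint union of two intervals $B',B''$, and let $K=1+\max_{j\in B}\|\omega_j\|$. For each integer $r\ge1$, the matrices $A_B$ and $A_{B'}\oplus A_{B''}$ agree up to rank $Cr\log|B|$ and norm $C|B|3^{-r}K^\ell$.

\noindent(ii) Let $K_n=1+\max|\lambda_k|$, over all $k$ and all the basic matrices, and let $\eta=CK_n^\ell/n$. For any partition of $\{1,\dots,p\}$ into $M$ intervals $B$ and any $E\in\R$,
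\[
\sum_B\nu_B(\omega,E-\eta)-CM\log^2n\le\N_n((-\infty,E])\le\sum_B\nu_B(\omega,E+\eta)+CM\log^2n.
\]
Also, $|\Tr P_n-\Tr A_{\{1,\dots,p\}}(\omega)|\le CK_n^\ell\log^2n$.
\end{lemma}

\subsection{The limit variables}
Now let $B=\Z$, and let the $\omega_j$ be iid standard Gaussian vectors. The bounded random operators on $\ell^2(\Z)\otimes\mathbb C^2$ that are covariant under the shift form a finite von Neumann algebra $\mathcal M$. Its faithful trace is $\varphi(a)=\frac12\E\Tr a(0,0)$, where $a(0,0)$ is the $2\times2$ block at the origin. The operators \eqref{model} belong to the NCP $\mathcal A=\bigcap_{k<\infty}L^k(\mathcal M,\varphi)$. In particular, $A=A_\Z$ is a self-adjoint operator affiliated with $\mathcal M$. Let $\mu_P$ be its spectral distribution under $\varphi$.

Below, $g$ always denotes a standard Gaussian vector.

\begin{theorem}\label{limit}
(i) As $|B|\to\infty$, the expected ESD of $A_B(g)$ converges to $\mu_P$, weakly and in moments.

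\noindent(ii) For Gaussian inputs, the scaled basic matrices, $J_n$ and the $D_n(\theta)$ converge jointly in $*$-distribution to the variables \eqref{model} with $B=\Z$.
\end{theorem}
\begin{proof}
(i) First replace $\omega_j$ by $\omega_j\mathbb I\{\|\omega_j\|\le K\}$, so that all the operators are uniformly bounded. The $(j,j)$ block of $A_B^k$ has the law of the $(0,0)$ block of $A_{B-j}^k$. As $B-j$ exhausts $\Z$, the operators \eqref{model} and their adjoints converge strongly. Averaging over $j\in B$ gives convergence of moments, and hence weak convergence.

The truncation changes $A_B$ by a matrix of expected rank at most $C|B|\PP(\|\omega_0\|>K)$. It changes $A$ by an operator whose support has trace at most $C\PP(\|\omega_0\|>K)$. So its effect on the distribution functions vanishes uniformly as $K\to\infty$. H\"older's inequality for the trace gives the same conclusion for each moment.

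(ii) Each coordinate of $\omega$ differs from that of a standard Gaussian vector by $O(|t_0|/\sqrt n)$, and $\E K_n^k=O(\log^kn)$. Apply (i) and the trace bound in Lemma \ref{rank} to the real and imaginary parts of any $*$-polynomial.
\end{proof}

\begin{remark}
In \cite{BV}, the symmetric Toeplitz and Hankel limits are written as $(Z+\tilde Z)/\sqrt2$ and $(Y_1+Y_2)/\sqrt2$. The summands come from independent Gaussian circulant and skew-circulant matrices. Let $U=U(1/2)$. By Theorem \ref{limit}, in that notation the two pairs have the joint distributions of
\[
(G,\ UG'U^T)\qquad\text{and}\qquad
\left(\begin{pmatrix}0&N\\ \bar N&0\end{pmatrix},\ \begin{pmatrix}0&UN'U^T\\ U\bar N'U^T&0\end{pmatrix}\right).
\]
Here $G,G'$ are independent diagonal operators with iid standard real Gaussian entries, and $N,N'$ are their complex analogues. For instance, $\varphi(Z\tilde ZZ\tilde Z)=\sum_k\sinc^4(k+\frac12)=1/3$. This gives the known fourth moment $(3+3+4+2/3)/4=8/3$ of $\gamma_T$.
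\end{remark}

\section{Eigenvalue counts in the block model}\label{s3}
\noindent\textbf{Assumption II.} One of the following holds.

(a) There are a subfamily of the basic matrices and an integer $e\ge1$ such that every monomial of $P$ has total degree $e$ in this subfamily and its adjoints. In this case put $\mathcal D=\R\setminus\{0\}$.

(b) $P$ is a non-zero real multiple of a symmetric Toeplitz letter plus an arbitrary self-adjoint polynomial in the other letters. In this case put $\mathcal D=\R$.
\medskip

We impose Assumption II throughout this section. Fix a compact interval $\K\subset\mathcal D$. We evaluate the block model at $\sigma g+h$, where $h$ is non-random and $\sigma\in[1/2,1]$. All constants are uniform in $\sigma$ and $h$.

A \emph{dyadic interval} is a set $\{a2^i+1,\dots,(a+1)2^i\}$. If $B$ is dyadic with halves $B',B''$, define its \emph{defect} by $\Psi_B=\nu_B-\nu_{B'}-\nu_{B''}$. For $|B|=1$ put $\Psi_B=\nu_B$. Then $|\Psi_B|\le2|B|$, and
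\begin{equation}\label{tel}
\nu_B=\sum_{B'\subset B\ \text{dyadic}}\Psi_{B'}.
\end{equation}
We shall see that differentiating an expectation in $E$ costs a factor $|B|^{1/2}$, while the defects have only logarithmic size. So \eqref{tel} can be differentiated term by term with summable bounds.

\begin{lemma}\label{smooth}
Let $\Phi$ be $\nu_B$ or $\Psi_B$. Put $\psi(E,h)=\E\Phi(\sigma g+h,E)$ and $a=|B|^{1/2}+\|h\|$. Then $\psi$ is smooth, and for $E\in\K$,
\[
|\partial_E\psi|+a^{-1}|\partial_E^2\psi|+\|\nabla_h\partial_E\psi\|\le Ca\,\|\Phi(\sigma g+h,E)\|_{L^2}.
\]
\end{lemma}
\begin{proof}
Let $\phi_\sigma$ be the density of $\sigma g$. In case (a), let a prime denote projection onto the $N\le q|B|$ coordinates of the subfamily. Let $\omega^t$ be $\omega$ with these coordinates multiplied by $t>0$. Then $A_B(\omega^t)=t^eA_B(\omega)$. Hence, for $E=\pm t^e$,
\[
\psi(E,h)=\int\Phi(\omega,\pm1)k(\omega)\,d\omega,\qquad k(\omega)=t^N\phi_\sigma(\omega^t-h).
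\]
Write $\omega^t=\sigma g+h$, and let $\partial_v$ differentiate in $h$ along a unit vector $v$. We have
\begin{align*}
t\,\partial_t\log k&=N-\|g'\|^2-\sigma^{-1}\langle g',h'\rangle,&
t^2\partial_t^2\log k&=-N-\sigma^{-2}\|\sigma g'+h'\|^2,\\
\partial_v\log k&=\sigma^{-1}\langle g,v\rangle,&
t\,\partial_v\partial_t\log k&=\sigma^{-2}\langle v',\sigma g'+h'\rangle.
\end{align*}
Their $L^4$ norms are $O(a)$, $O(a^2)$, $O(1)$ and $O(a)$, respectively. Differentiate under the integral and apply the Cauchy--Schwarz inequality. The change from $t$ to $E$ is smooth on $\K$.

In case (b), shifting the variables $X_j$ of the symmetric Toeplitz matrix gives a vector $w$ with $\|w\|\le C|B|^{1/2}$ and $A_B(\omega+Ew)=A_B(\omega)+E$. So $\psi=\int\Phi(\omega,0)k(\omega)\,d\omega$ with $k=\phi_\sigma(\omega+Ew-h)$. The four logarithmic derivatives are now $-\sigma^{-1}\langle g,w\rangle$, $-\sigma^{-2}\|w\|^2$, $\sigma^{-1}\langle g,v\rangle$ and $\sigma^{-2}\langle v,w\rangle$. They obey the same bounds.
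\end{proof}

\begin{lemma}\label{defect}
For $D>0$, $T\ge2|B|+\|h\|$ and $E\in\K$,
\[
\PP\big(|\Psi_B(\sigma g+h,E)|>C_D\log^2T\big)\le C_DT^{-D}.
\]
In particular, $\|\Psi_B(\sigma g+h,E)\|_{L^2}\le C\log^2(2|B|+\|h\|)$.
\end{lemma}
\begin{proof}
We may assume $|B|\ge2$. Outside an event of probability $Ce^{-T}$ we have $\|\sigma g+h\|\le CT$. Let $\eta=cT^{-D-2}$, with $c$ so small that $[E-\eta,E+\eta]$ stays in a fixed compact subinterval of $\mathcal D$. Lemma \ref{rank}(i), with $r$ of order $\log T$, gives
\begin{equation}\label{near}
|\Psi_B(\sigma g+h,E)|\le C_D\log^2T+\nu_B(\sigma g+h,[E-\eta,E+\eta]).
\end{equation}
The last term is an integer. By Lemma \ref{smooth} and the bound $\nu_B\le2|B|$, its mean is at most $CT^2\eta$. This proves the first claim, and $D=2$ gives the second.
\end{proof}

\begin{theorem}\label{density}
Under Assumption II, the restriction of $\mu_P$ to $\mathcal D$ has a continuous density $\rho_P$. For distinct $E,E'\in\K$ with $|E-E'|\le1/2$,
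\[
|\rho_P(E)-\rho_P(E')|\le C|E-E'|\log^3(1/|E-E'|).
\]
Moreover, for $E\in\K$ and dyadic $B$ of length $L$,
\begin{equation}\label{mean}
|\E\nu_B(g,E)-2L\mu_P((-\infty,E])|\le C\log^2(2L).
\end{equation}
\end{theorem}
\begin{proof}
The mean $\psi_R(E)=\E\Psi_B(g,E)$ depends on $B$ only through $R=|B|$. By Lemmas \ref{smooth} and \ref{defect},
\begin{equation}\label{psi}
|\psi_R^{(i)}(E)|\le CR^{i/2}\log^2(2R),\qquad i=0,1,2.
\end{equation}
So $F=\sum_R\psi_R/(2R)$, summed over powers of two, is continuously differentiable. By \eqref{tel}, its partial sums are $\E\nu_B(g,E)/(2|B|)$. Theorem \ref{limit}(i) therefore identifies $F$ on $\mathcal D$ with the distribution function of $\mu_P$. The tail of the series gives \eqref{mean}. Finally,
\[
|F'(E)-F'(E')|\le C\sum_R\log^2(2R)\min(R^{-1/2},|E-E'|),
\]
which gives the stated modulus.
\end{proof}

We shall use the following form of Bernstein's inequality. Suppose that at most $n$ independent variables satisfy $|\xi_i|\le4n$, $\PP(|\xi_i|>b)\le Cn^{-D-2}$ and $\sum_i\E|\xi_i|\le V$, where $b\ge1$. Then, with probability at least $1-Cn^{-D}$,
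\begin{equation}\label{bern}
\Big|\sum_i(\xi_i-\E\xi_i)\Big|\le C_D(\sqrt{bV}+b)\log n.
\end{equation}
Indeed, truncation at $b$ changes the total mean by $O(1)$ and leaves total variance at most $bV$.

The next result allows the perturbation $h$ to be small only in mean square.

\begin{theorem}\label{block}
Suppose that Assumption II holds. Let $B$ be dyadic of length $L\le n$, let $\|h\|\le n$, and put $u=\|h\|/\sqrt L$. For each $D>0$, with probability at least $1-Cn^{-D}$, every interval $I\subset\K$ satisfies
\begin{align*}
|\nu_B(\sigma g+h,I)-2L\mu_P(I)|\le{}&CL|I|\big((1-\sigma^2)^{1/4}+u^{1/2}+u^{4/3}\big)\\
&+C\big(1+\sqrt{L|I|}\big)\log^6n.
\end{align*}
\end{theorem}
\begin{proof}
\textbf{Step I: the mean.} Let $B'\subset B$ be dyadic of length $R$, and put $\beta=\|h|_{B'}\|$. Apply Lemmas \ref{smooth} and \ref{defect} along the segment from $0$ to $h|_{B'}$ if $\beta\le1$, and at its endpoints otherwise. This gives
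\begin{align*}
\big|\partial_E\E\Psi_{B'}(\sigma g+h,E)-\partial_E\E\Psi_{B'}(\sigma g,E)\big|
&\le C(\sqrt R+\beta)\min(1,\beta)\log^2(2R+\beta)\\
&\le C(R^{2/3}\beta^{1/2}+\beta^{4/3}).
\end{align*}
There are $L/R$ such intervals, and the average of $\beta^2$ over them is $u^2R$. By Jensen's inequality, their total contribution is at most
\[
CL(R^{-1/12}u^{1/2}+R^{-1/3}u^{4/3}),
\]
which is summable over dyadic $R$.

Apply the same bound with $h=(1-\sigma^2)^{1/2}\tilde g$, where $\tilde g$ is an independent copy of $g$, and average over $\tilde g$. This compares $\sigma g$ with a standard Gaussian vector. Altogether,
\begin{equation}\label{stable}
\sum_{B'}\big|\partial_E\E\Psi_{B'}(\sigma g+h,E)-\psi'_{|B'|}(E)\big|
\le CL\big((1-\sigma^2)^{1/4}+u^{1/2}+u^{4/3}\big).
\end{equation}
Integrate over $I$ and use \eqref{tel} and \eqref{mean}. The claimed bound follows for $\E\nu_B(\sigma g+h,I)$.

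\textbf{Step II: fluctuations.} Fix $I=(E_1,E_2]$. By \eqref{tel}, \eqref{psi} and \eqref{stable}, for each dyadic $R\le L$,
\[
\sum_{|B'|=R}\E\nu_{B'}(\sigma g+h,I)\le V:=CL|I|(1+u^{4/3}).
\]
The variables $\Psi_{B'}(\sigma g+h,I)$ with $|B'|=R$ are independent. Each is bounded in absolute value by the count for $B'$ plus the counts for its halves. So their absolute means sum to at most $2V$. By Lemma \ref{defect} with $T=3n$, we may apply \eqref{bern} with $b=C\log^2n$ and any exponent. Summing over $R$, the count differs from its mean by at most
\[
C\sqrt V\log^3n+C\log^4n\le CL|I|u^{4/3}+C(1+\sqrt{L|I|})\log^6n.
\]
Take a union bound over endpoints in a grid of mesh $n^{-3}$ in a slightly larger compact interval. Monotonicity and the local boundedness of $\rho_P$ extend the estimate to all $I$.
\end{proof}

\section{Local laws}\label{s4}
\subsection{Inputs with finite variance}
\begin{theorem}\label{main}
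Suppose that Assumptions I and II hold. For every $\varepsilon>0$ and every compact interval $\K\subset\mathcal D$,
\[
\sup_{I\subset\K,\ |I|\ge n^{-1+\varepsilon}}\frac{|\N_n(I)-n\mu_P(I)|}{n|I|}\longrightarrow0\qquad\text{a.s.},
\]
where the supremum is over intervals.
\end{theorem}

\begin{remark}
Case (a) includes Hankel matrices, $T_nT_n^*$ for a non-symmetric Toeplitz matrix, and the anticommutator of a Hankel and an independent symmetric Toeplitz matrix. It also includes $C_nD_n(\theta)+D_n(\theta)^*C_n^*$ for a circulant $C_n$.

Wherever $\rho_P>0$, the exponent $-1$ cannot be lowered. If $n|I|\to0$, then $\N_n(I)/(n|I|)$ is either zero or arbitrarily large.
\end{remark}

For non-Gaussian inputs, the $\omega_j$ are dependent and may be discrete. The following lemma shows that long blocks of them still contain an independent Gaussian component of almost full variance. Its proof is in the Appendix.

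\begin{lemma}\label{component}
Suppose that Assumption I holds, and fix $\delta\in(0,1/10)$. There are an absolute constant $C_0$ and $\kappa_0=\kappa_0(\delta)<1/(2C_0)$ with the following property. Let $0<\kappa<\kappa_0$ and $\sigma^2=1-C_0\kappa$. For all large $n$, there is a non-random partition of $\{1,\dots,p\}$ into $O(n^{4\delta}\log n)$ dyadic intervals such that, for each member $B$ with $|B|>1$,
\[
\PP\big(\|\omega|_B-\sigma g_B-h_B\|>n^{-2}\big)\le n^{-4}.
\]
Here $g_B$ and $h_B$ are independent random vectors on an extension of the probability space, and $g_B$ is standard Gaussian.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $\varepsilon<1/2$. Take $\delta=\varepsilon/5$ and $\kappa<\kappa_0$, and let $M=O(n^{4\delta}\log n)$ be the size of the partition. Realize all the couplings on one extension, conditionally independently given the inputs. No independence between different blocks is needed.

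\textbf{Step I: norms.} Since the variances are finite, almost surely all inputs used at stage $n$ are at most $\sqrt n$ in absolute value for large $n$. An input truncated at $\sqrt n$ has mean at most $n^{-1/2}$ in absolute value. After this truncation, each $\lambda_k$ has bounded mean, bounded variance and uniformly bounded independent summands. Bernstein's inequality and the Borel--Cantelli lemma give $K_n=O(\log n)$ a.s.

\textbf{Step II: the size of the $h_B$.} Let $L=|B|>1$ and condition on $h_B$. With probability at least $1-Ce^{-c\log^2n}$,
\[
\|\sigma g_B+h_B\|^2\ge\sigma^2qL+\|h_B\|^2-(\sqrt L+\|h_B\|)\log n
\ge\sigma^2qL+\tfrac12\|h_B\|^2-2\sqrt L\log^2n.
\]
By the Borel--Cantelli lemma, almost surely this inequality and the coupling bound hold for all these blocks and all large $n$. So does the conclusion of Theorem \ref{block}, with $D=4$, for every block with $\|h_B\|\le n$.

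By \eqref{orth} and the strong law of large numbers, $\|\omega\|^2\le\|x\|^2=qp+o(n)$ a.s. Also $\sum_B|B|\ge p-M$ and $\sum_B|B|^{1/2}\le\sqrt{Mn}$, the sums being over blocks with $|B|>1$. Summing the last display, we get
\[
\sum_B\|h_B\|^2\le2(1-\sigma^2)qp+o(n)\le C\kappa n.
\]
In particular $\|h_B\|\le n$ for every block. With $u_B=\|h_B\|/|B|^{1/2}$, Jensen's inequality gives
\[
\sum_B|B|(u_B^{1/2}+u_B^{4/3})\le C\kappa^{1/4}n.
\]

\textbf{Step III: summation.} Replacing $\omega|_B$ by $\sigma g_B+h_B$ changes $A_B$ by at most $CK_n^\ell n^{-2}$ in norm. By Lemma \ref{rank}(ii), up to $O(M\log^2n)$, the count $\N_n(I)$ therefore lies between two sums $\sum_B\nu_B(\sigma g_B+h_B,I')$. Here $I'$ is $I$ shrunk or enlarged by $O(n^{-1}\log^\ell n)$. Singleton blocks contribute at most $2M$.

Apply Theorem \ref{block} on a slightly larger compact interval, on which $\rho_P$ is bounded. Uniformly in $I$,
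\[
|\N_n(I)-n\mu_P(I)|\le C\kappa^{1/4}n|I|+O\Big(\big(M+\sqrt{Mn|I|}\big)\log^{\ell+6}n\Big).
\]
The second term is $o(n|I|)$, because $n|I|\ge n^{5\delta}$. The constant $C$ does not depend on $\kappa$. Let $\kappa\to0$ along a sequence.
\end{proof}

\subsection{The Hankel matrix}
\begin{theorem}\label{hankel}
On $\R\setminus\{0\}$, the law $\gamma_H$ has a continuous and strictly positive density. Suppose that the inputs of $H_n$ are real and iid with mean $0$ and variance $1$. Then, for $\varepsilon>0$ and a compact interval $\K\subset\R\setminus\{0\}$, the eigenvalues of $n^{-1/2}H_n$ satisfy
\[
\sup_{I\subset\K,\ |I|\ge n^{-1+\varepsilon}}\Big|\frac{\N_n(I)}{n\gamma_H(I)}-1\Big|\longrightarrow0\qquad\text{a.s.}
\]
In particular, almost surely all gaps between consecutive eigenvalues in $\K$ are at most $n^{-1+\varepsilon}$ for large $n$.
\end{theorem}
\begin{proof}
Here
\[
A=\begin{pmatrix}0&S\\S^*&0\end{pmatrix},\qquad S=X+UYU^T.
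\]
Since $\gamma_H$ is determined by its moments \cite{BDJ}, Theorem \ref{limit} gives $\mu_P=\gamma_H$. By Theorems \ref{density} and \ref{main}, only positivity remains. The law is symmetric, so fix $E>0$.

We have $\|S\delta_0\|^2\le2|X_0|^2+2\sum_l|Y_l|^2U_{0l}^2$, and this is less than $E^2$ with positive probability. As $\varphi$ is faithful, $\gamma_H((-E,E))>0$. By symmetry,
\begin{equation}\label{half}
\gamma_H((-\infty,E))>1/2.
\end{equation}

Suppose that $\rho_P(E)=0$. Theorem \ref{density} then gives $\int|x-E|^{-1}d\gamma_H(x)<\infty$, so $G=(A-E)^{-1}\in L^1(\mathcal M,\varphi)$. Let $B$ be a finite interval, and let $\Pi$ project onto $\ell^2(B)\otimes\mathbb C^2$. Almost surely the range of $\Pi$ lies in the domain of $|G|^{1/2}$. Hence the Hermitian matrix
\[
\Gamma=\lim_{\eta\downarrow0}\Pi(A-E-\iota\eta)^{-1}\Pi
\]
exists a.s., and $\E\|\Gamma\|<\infty$.

Adding a real number $t$ to every $X_j$, $j\in B$, adds $t\Pi J$ to $A$. Let $\Gamma_t$ be the resulting value of $\Gamma$. By Fubini's theorem along this Gaussian direction, almost surely $t\mapsto\|\Gamma_t\|$ is locally integrable. The resolvent identity gives
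\[
(1+t\Gamma J)(1-t\Gamma_tJ)=1\qquad\text{for a.e. } t.
\]
So the rational function $(1+t\Gamma J)^{-1}$ is locally integrable and has no real pole. Thus $\Gamma+sJ$ is invertible for every $s>0$, and like $J$ it has exactly $|B|$ negative eigenvalues. Letting $s\downarrow0$, at most half of the eigenvalues of $\Gamma$ are negative.

On the other hand, as $|B|\to\infty$, the expected ESD of $\Gamma$ converges to the spectral distribution of $G$. To see this, let $G_k=G\,\mathbb I\{|G|\le k\}$. Covariance gives $\E\|(1-\Pi)G_k\Pi\|_{\rm HS}^2=o(|B|)$, so the expected normalized moments of $\Pi G_k\Pi$ converge to those of $G_k$. The expected trace norm of $\Gamma-\Pi G_k\Pi$ is at most $2|B|\varphi(|G-G_k|)$. Lidskii's inequality therefore allows us to let $k\to\infty$.

It follows that the distribution of $G$ gives mass at most $1/2$ to the open set $(-\infty,0)$. This contradicts \eqref{half}.
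\end{proof}

\subsection{Arbitrary polynomials with Gaussian inputs}
The next theorem does not use Assumption II. It applies at every energy, including atoms and edges of $\mu_P$.

\begin{theorem}\label{gauss}
Let the inputs be independent standard Gaussian variables, and let $P$ be any self-adjoint polynomial. Fix $\varepsilon,D>0$. Let $I^+$ and $I^-$ denote $I$ enlarged and shrunk by $n^{-1+\varepsilon}$ at each end. For large $n$, with probability at least $1-n^{-D}$, every interval $I\subset\R$ satisfies
\[
n\mu_P(I^-)-\mathcal E\le\N_n(I)\le n\mu_P(I^+)+\mathcal E,\qquad
\mathcal E=n^\varepsilon\sqrt{1+n\mu_P(I^+)}.
\]
\end{theorem}
\begin{proof}
The law of $\omega$ is at most a constant times the standard Gaussian law. So it suffices to prove the block estimates for $\omega=g$. Write $\nu_R$ for the count of a block of dyadic length $R$, and put $b=\log^3n$. Fix a small $\delta>0$, and then a large integer $k$.

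\textbf{Step I: means.} Let $F_R(E)=\E\nu_R(E)/(2R)$, and let $F$ be the distribution function of $\mu_P$. Apply Lemma \ref{rank}(i) on the event $\|g\|\le nR$, with $r$ of order $\log(nR)$. This gives
\[
F_{2R}(E)\le F_R(E+(nR)^{-2})+CR^{-1}\log^2(nR),
\]
and the same inequality with $F_R$ and $F_{2R}$ interchanged. Iterate and use Theorem \ref{limit}(i). For $R\le n$,
\begin{equation}\label{rough}
F(E-1/n)-CR^{-1}\log^2n\le F_R(E)\le F(E+1/n)+CR^{-1}\log^2n.
\end{equation}

\textbf{Step II: choice of endpoints.} Let $\eta=n^{-k-3}$. The integral over $E\in\R$ of $\sum_{R\le n}\E\nu_R([E-\eta,E+\eta])$ is at most $8n\eta$. So each interval $[i/n,(i+1)/n)$ contains a non-random point $E_i$ at which this sum is at most $8n^{-k-1}$. The bound \eqref{near} uses only Lemma \ref{rank}(i). It shows that $\PP(|\Psi_B(g,E_i)|>b)\le n^{-k}$ for all dyadic $B$ with $|B|\le n$. In particular, $\|\Psi_B(g,E_i)\|_{L^k}\le2b$.

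\textbf{Step III: small blocks.} Fix $I=(E_i,E_j]$ and a dyadic block $B$ of length $L\le n$. Put $m=\mu_P([E_i-1/n,E_j+1/n])$. By \eqref{rough}, $\E\nu_R(I)\le2Rm+b$. Let $R_0$ be the largest power of two not exceeding $\min(L,1/m)$, where $1/0=\infty$. Then $\E\nu_R(I)\le3b$ for $R\le R_0$.

For independent non-negative variables, Rosenthal's inequality \cite{R} states that
\[
\Big\|\sum\xi_i\Big\|_{L^k}\le C_k\Big(\sum\E\xi_i+\big(\textstyle\sum\E\xi_i^k\big)^{1/k}\Big).
\]
Choose a power of two $M\in[n^\delta,2n^\delta)$. Cutting a block of length $R\le R_0$ into $\min(M,R)$ equal pieces creates fewer than $M$ defects. Hence
\[
\|\nu_R(I)\|_{L^k}\le C_k\big(Mb+M^{1/k}\|\nu_{\max(1,R/M)}(I)\|_{L^k}\big).
\]
After at most $\lceil1/\delta\rceil$ iterations, we get $\|\nu_{R_0}(I)\|_{L^k}\le C(Mn)^{1/k}Mb\le n^{2\delta}$. Therefore $\PP(\nu_{R_0}(I)>n^{3\delta})\le n^{-k\delta}$.

\textbf{Step IV: summation.} Write $\nu_B(I)$ as the sum of the counts of its blocks of length $R_0$ and the defects at lengths $R>R_0$. At each length the terms are independent, and their absolute means sum to at most $Cb(1+Lm)$. Apply \eqref{bern} with truncation level $n^{3\delta}$. This gives
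\[
|\nu_B(I)-\E\nu_B(I)|\le n^{4\delta}\sqrt{1+Lm}.
\]
The failure probability is below any prescribed power of $1/n$ if $k$ is large enough. The mean is controlled by \eqref{rough}.

Take a union bound over the endpoints $E_i\in[-n,n]$ and over the $O(\log n)$ dyadic blocks in the binary decomposition of $\{1,\dots,p\}$. With probability at least $1-n^{-D-1}$ we have $K_n\le\log n$, and then $\|P_n\|\le n/2$. Also, $\mu_P(\{|x|>n/2\})\le Cn^{-2}$. Now apply Lemma \ref{rank}(ii), and squeeze an arbitrary interval between two intervals with endpoints among the $E_i$. Taking $\delta=\min(\varepsilon,1)/5$ completes the proof.
\end{proof}

\appendix
\section{Proofs of the two lemmas}
\begin{proof}[\bf Proof of Lemma \ref{rank}]
Consider a matrix $((1/(a_i+b_j)))$ with at most $L$ rows and columns, where $a_i,b_j\in[1/4,L]$. Group the rows according to the dyadic range $[\alpha,2\alpha)$ that contains $a_i$. Within a group, with $a_*=3\alpha/2$,
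\[
\frac1{a_i+b_j}=\sum_{k\ge0}\frac{(a_*-a_i)^k}{(a_*+b_j)^{k+1}}.
\]
Each term has rank one, and the ratio of the series is at most $1/3$ in absolute value. So this \emph{Cauchy matrix} agrees with zero up to rank $Cr\log(2L)$ and norm $2L3^{-r}$.

Agreement passes to polynomials by telescoping. If the substituted matrices have norms at most $CK$, the rank is multiplied by $C$ and the norm error by $CK^{\ell-1}$.

(i) For $|a|\le1/2$ and $j\ne l$,
\[
\sinc(j-l+a)=\frac{(-1)^{j-l}\sin\pi a}{\pi(j-l+a)}.
\]
Up to signs of rows and columns and a bounded factor, both off-diagonal blocks of $U_B(a)$ are Cauchy matrices as above. Substitution in \eqref{model} proves (i).

(ii) Let $V_a$ have columns $u_{2(j-a)}$, $1\le j\le p$, and put $d_n(t)=\sin(\pi t)/(n\sin(\pi t/n))$. Then
\[
V_0^*V_a=((d_n(j-l+a))),\qquad V_0^TV_a=((d_n(j+l-a))).
\]
For $a=0$ these are $I$ and $0$. Let $0<|a|\le1/2$ and $B=\{1,\dots,p\}$.

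The entries of $V_0^*V_a-U_B(a)$ are $(-1)^{j-l}n^{-1}\sin(\pi a)f((j-l+a)/n)$, where $f(z)=1/\sin\pi z-1/(\pi z)$. This function is analytic for $|z|<1$ and is evaluated only on $|z|\le1/2$. Its Taylor polynomial of degree $r$ gives a matrix of rank at most $r+1$, with norm error $C(2/3)^r$.

For $V_0^TV_a$, use
\[
\frac1{n\sin(\pi t/n)}=\frac1{\pi t}+\frac1{\pi(n-t)}+\frac1nf_1(t/n),
\]
where $f_1$ is analytic for $|z-1/2|<3/2$. With $t=j+l-a$, the first two terms give Cauchy matrices, and the third is treated like $f$. Thus $V_0^*V_a$ agrees with $U_B(a)$, and $V_0^TV_a$ with zero, up to rank $C\log^2n$ and norm $n^{-2}$.

The matrix $W=[V_0,\bar V_0]$ is an isometry, and $I-WW^*$ has rank at most two. After deleting at most four terms, \eqref{fourier} equals $V_0XV_0^*+V_{1/2}YV_{1/2}^*$ plus its complex conjugate. This matrix has norm at most $CK_n$. Also,
\[
J_nu_k=\bar u_k=u_{-k},\qquad D_n(\theta)u_k=e^{\iota\theta(n-1)/(2n)}u_{k+\theta/\pi}.
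\]
So compression by $W$ turns each generator into its counterpart in \eqref{model}, up to rank $C\log^2n$ and norm $CK_n/n$. Therefore $W^*P_nW$ and $A_B$ agree up to rank $C\log^2n$ and norm $CK_n^\ell/n$.

This gives the trace bound and, by interlacing, the case $M=1$. For a general partition, apply (i) at each of the $M-1$ cuts, with $r$ a large multiple of $\log n$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{component}]
Put $Q=\lceil n^\delta\rceil$ and $d=\lceil11/\delta\rceil$. The partition will not depend on the inputs. Since different basic matrices are independent, it is enough to treat one of them.

\textbf{Step I: the partition.} Let $\mathcal F$ be the set of fractions with denominator at most $Q$, and put
\[
\Delta(j)=\min(Q^{-2},\dist(j/n,\mathcal F)).
\]
Call a dyadic interval $B\subset\{1,\dots,p\}$ \emph{admissible} if $|B|\le n\Delta(j_0)/Q^2$ for some $j_0\in B$. The partition consists of the maximal admissible intervals and the remaining singletons.

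At most $Q^4$ of these intervals have length $L\ge n/(2Q^4)$. For each smaller $L$, at most one has a dyadic parent not contained in $\{1,\dots,p\}$. Every other maximal admissible interval of length $L$ has an inadmissible parent, and so lies within distance $2LQ^2$ of $n\mathcal F$. There are $O(Q^2)$ relevant fractions, hence $O(Q^4)$ such intervals. The remaining singletons lie within distance $Q^2$ of $n\mathcal F$, so there are $O(Q^4)$ of them. The total is $O(Q^4\log n)$.

Fix an admissible $B$ of length $L$. Put $\alpha=j_0/n$, $\vartheta=2\pi\alpha$ and $m=\lceil Q/\Delta(j_0)\rceil$. Then
\begin{equation}\label{dio}
m\ge Q^3,\qquad Lm\le2n/Q,\qquad \dist(\alpha,\mathcal F)\ge Q/m.
\end{equation}

\textbf{Step II: a deterministic estimate.} For a complex polynomial $f$ of degree at most $d$, put $\|f\|=\max_{[0,1]}|f|$ and $z_t(f)=\operatorname{Re}(f(t/m)e^{\iota\vartheta t})$. By \eqref{dio}, $|\sin\vartheta|\ge cQ/m$. Summation by parts gives
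\[
\sum_{t\le m/2}f(t/m)^2e^{2\iota\vartheta t}=O(m\|f\|^2/Q).
\]
Since $2(\operatorname{Re}w)^2=|w|^2+\operatorname{Re}w^2$, there is $c_d>0$ such that, for large $n$,
\begin{equation}\label{quad}
\sum_{t\in S}z_t(f)^2\ge c_dm\|f\|^2
\end{equation}
whenever $S$ omits at most $c_dm$ elements of $\{1,\dots,\lfloor m/2\rfloor\}$.

We claim that, if $\kappa_0(\delta)$ is small, $\mathcal Z\subset\{1,\dots,m\}$ has at most $\kappa_0m$ elements and $\|f\|\le n^{12}$, then
\begin{equation}\label{lattice}
\sum_{1\le t\le m,\ t\notin\mathcal Z}\dist(z_t(f),\Z)^2\ge cm\min(\|f\|^2,Q^{-2}).
\end{equation}
By Dirichlet's theorem, some integer $1\le b\le Q$ has $\beta=\dist(b\alpha,\Z)\le1/Q$. By \eqref{dio}, $\beta\ge bQ/m$. So $r=b\lfloor1/(Q\beta)\rfloor$ satisfies $r\le m/Q^2$ and $1/(2Q)\le\dist(r\alpha,\Z)\le1/Q$. Now
\[
z_{t+r}(f)-z_t(f)=z_t(\mathcal Lf),\qquad \mathcal Lf=e^{\iota\vartheta r}f(\cdot+r/m)-f.
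\]
Since $\mathcal Lf=(e^{\iota\vartheta r}-1)f+O(Q^{-2}\|f\|)$, we have $\|f\|/Q\le\|\mathcal Lf\|\le7\|f\|/Q$ for large $n$.

Let $i\ge0$ be the least integer with $\|\mathcal L^if\|\le1/2$. Then $i\le\lceil13/\delta\rceil$ and $\|\mathcal L^if\|\ge\min(\|f\|,1/(2Q))$. Let $S$ consist of those $t\le m/2$ for which $t,t+r,\dots,t+ir$ all avoid $\mathcal Z$. These indices are at most $m$, and $S$ omits at most $(i+1)\kappa_0m$ elements. For $t\in S$,
\[
|z_t(\mathcal L^if)|=\dist(z_t(\mathcal L^if),\Z)\le\sum_{a=0}^i\binom ia\dist(z_{t+ar}(f),\Z).
\]
Square, sum over $S$, and apply \eqref{quad} to $\mathcal L^if$. This proves \eqref{lattice}. Note that $\kappa_0$ does not depend on the law of the inputs.

\textbf{Step III: a Gaussian part in each cell.} Let $x_*$ have the input law. Choose $K_0$ so that
\[
\PP(|x_*|>K_0)\le\kappa/2,\qquad \operatorname{Var}(x_*\mid|x_*|\le K_0)\ge1-\kappa.
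\]
Condition on the set $\mathcal Z$ of indices with $|x_s|>K_0$, on the values at those indices, and on the two exceptional variables in \eqref{coord}, if present. Outside an event of probability $Cn^2e^{-cQ}$, the set $\mathcal Z$ occupies at most a fraction $\kappa$ of each interval of length at least $Q$. Assume this. After subtracting their conditional mean, the other inputs become bounded, centred iid variables $y_s$ with variance at least $1-\kappa$.

Divide the non-exceptional indices into consecutive \emph{cells} of length $m$. At most $m+2$ indices are left over. Let $w_t\in\R^{2d+2}$ list the real and imaginary parts of $(t/m)^ae^{\iota\vartheta t}$, $0\le a\le d$. To the cell $\{s_0+1,\dots,s_0+m\}$, associate
\[
\xi=m^{-1/2}\sum_{1\le t\le m,\ s_0+t\notin\mathcal Z}y_{s_0+t}w_t.
\]
We have $\langle v,w_t\rangle=z_t(f_v)$ for a polynomial $f_v$ with $\|f_v\|\asymp\|v\|$. By \eqref{quad}, the covariance matrix $\Sigma$ of $\xi$ and its inverse are bounded. Let $\chi$ be the characteristic function of $\xi$.

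For independent copies $y,y'$ of $y_s$,
\[
|\E e^{\iota ay}|^2=\E\cos(a(y-y'))\le\exp\big(-8\E\dist(a(y-y')/2\pi,\Z)^2\big).
\]
With positive probability $|y-y'|\ge c$. On that event apply \eqref{lattice} to $(y-y')f_v/(2\pi\sqrt m)$. Since $m/Q^2\ge Q$, we obtain
\[
|\chi(v)|\le e^{-c\log^2n}\qquad\text{for }\log n\le\|v\|\le n^{11}.
\]
For $\|v\|\le\log n$, expand $\log\chi$ in cumulants, and then expand the exponential of the terms of order at least three. The $y_s$ are bounded and $m\ge n^{3\delta}$, so a fixed number of terms gives
\[
\chi(v)=e^{-\langle\Sigma v,v\rangle/2}(1+\mathcal R(v))+O(n^{-20}).
\]
Here $\mathcal R$ is a polynomial of bounded degree with coefficients $O(m^{-1/2})$.

Let $\zeta$ be an independent standard Gaussian vector. The characteristic function of $n^{-10}\zeta$ is $1+O(n^{-19})$ for $\|v\|\le\log n$, and its integral over $\|v\|>n^{11}$ is negligible. By Fourier inversion, the density of $\xi+n^{-10}\zeta$ is, uniformly,
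\[
\phi_\Sigma(1+\tilde{\mathcal R})+O(n^{-18}).
\]
Here $\phi_\Sigma$ is the $N(0,\Sigma)$ density, and $\tilde{\mathcal R}$ again has bounded degree and coefficients $O(m^{-1/2})$. On the ball of radius $\log n$ we have $|\tilde{\mathcal R}|\le\kappa$ for large $n$. The Gaussian mass outside this ball is at most $Ce^{-c\log^2n}$. Consequently, the law of $\xi+n^{-10}\zeta$ is within $O(n^{-17})$ in total variation of a mixture
\begin{equation}\label{mix}
(1-\kappa)N(0,\Sigma)+\kappa\pi',
\end{equation}
where $\pi'$ is a probability measure.

\textbf{Step IV: assembling the cells.} For a frequency $k$ belonging to $B$, write
\[
e^{\iota\pi k(s_0+t)/n}=e^{\iota\pi ks_0/n}e^{\iota\vartheta t}e^{\iota\pi(k-2j_0)t/n}.
\]
By \eqref{dio}, the last exponent is at most $4\pi/Q$ in absolute value. Its Taylor expansion of degree $d$ has error at most $n^{-10}$. By \eqref{coord}, the contribution of the $y_s$ in the cells to $\omega|_B$ is therefore a sum of linear images of the vectors $\xi$. The linear maps have norm $O(\sqrt n)$, and the total error has norm $O(n^{-9}\max|y_s|)$.

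Independently in each cell, couple $\xi+n^{-10}\zeta$ with a sample from \eqref{mix}. All the couplings succeed with probability $1-O(n^{-16})$. Call a cell \emph{good} if its sample is drawn from the first component. Such a sample can be realized as the vector $\xi$ built from iid centred Gaussian variables $y_s^G$ with the variance of $y_s$. Let $\mathcal G$ be the set of indices that lie in good cells and not in $\mathcal Z$. Reversing the Taylor expansion in the good cells, with probability $1-O(n^{-16})$ we get
\begin{equation}\label{split}
\|\omega|_B-\Lambda_B(y^G\mathbb I_{\mathcal G})-h'\|\le n^{-3}.
\end{equation}
Here $\Lambda_B$ consists of the rows of $\Lambda$ that belong to $B$. The vector $h'$ collects all the other contributions, and it is independent of $y^G$ given $\mathcal G$.

It remains to bound the covariance of the Gaussian term from below. The points $s/(2n)$ lie in an interval of length one. Cut it into $L$ equal arcs. Each arc corresponds to about $2n/L\ge Qm$ indices, and cells fail to be good independently with probability $\kappa$. So, with probability at least $1-ne^{-cQ}$, each arc contains at most $C\kappa n/L$ indices outside $\mathcal G$.

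For a unit vector $v$, \eqref{coord} gives $|(\Lambda_B^Tv)_s|\le n^{-1/2}|\mathcal S(s/2n)|$. Here $\mathcal S$ is a trigonometric polynomial with $2L$ consecutive frequencies and $\int_0^1|\mathcal S|^2\le C$. Translating the frequencies does not change $|\mathcal S|$, so we may assume $\int_0^1|\mathcal S'|^2\le CL^2$. As in Gallagher's proof of the large sieve \cite{G},
\[
\sum_{\rm arcs}\max|\mathcal S|^2\le L\int_0^1|\mathcal S|^2+2\int_0^1|\mathcal S\mathcal S'|\le CL.
\]
Hence $\sum_{s\notin\mathcal G}(\Lambda_B^Tv)_s^2\le C\kappa$, with $C$ absolute. By \eqref{orth}, the covariance of the Gaussian term in \eqref{split} is at least $(1-\kappa)(1-C\kappa)I$. This is at least $\sigma^2I$ if $C_0=C+1$.

Write that term as $\sigma g_B+h''$, with $g_B$ standard Gaussian and independent of $(h',h'')$, and put $h_B=h'+h''$. If $\mathcal Z$ or $\mathcal G$ fails its density condition, take $h_B=0$ and an independent $g_B$. The conditional law of $g_B$, given $h_B$ and all the conditioning, is always standard Gaussian. So $g_B$ and $h_B$ are independent unconditionally, and the lemma follows.
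\end{proof}

\end{document}
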